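\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
On the Path of the Minimizer of a Weighted Sum of\\ Two Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the weight in a sum of two strongly convex functions shifts from one function to the other, the minimizer travels between the two individual minimizers. Earlier work locates a single point of this path. We study the path as a whole. First, we give a geometric condition that is necessary and sufficient for an arc to be the path of two smooth strongly convex functions. Second, we ask how long the path can be when the gradients along it are bounded. For equal convexity parameters we find the supremum of the length exactly. It is the same in every dimension $n\ge2$, is approached by planar zigzags, and is not attained. For unequal parameters we give a bound that is asymptotically exact both when the gradient bound grows and when one parameter tends to zero.
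\end{abstract}

\section{Introduction}
Agents that optimize a sum of private objectives must often decide how much each objective counts. The weights may reflect sample sizes or trust, and they may drift over time. For two strongly convex objectives, the minimizers obtained from all possible weights form a curve. This is the Pareto set of the pair, which path-following methods trace numerically \cite{BDK,BDGK}. When one objective is a penalty, it is the regularization path.

Kuwaranancharoen and Sundaram \cite{KS18} asked where the minimizer of $f_1+f_2$ can lie if one knows only the individual minimizers, the convexity parameters, and a bound $L$ on the gradients. They found an outer approximation of this region, and later identified its boundary \cite{KS23}. Zamani, Glineur and Hendrickx \cite{ZGH} described the region exactly and also treated sums of many smooth functions. These results concern one choice of weights, and do not say which points can be minimizers for the \emph{same} pair of functions. For the whole curve, there are results on its topology \cite{HHIKT} and on the quadratic case \cite{TABH}. If one function is merely convex, the curve can have infinite length \cite{Tor,BP}. If both are $\sigma$-strongly convex, the usual sensitivity estimate bounds the length by a multiple of $L/\sigma$, however close the endpoints are. We know of no earlier characterization of these curves, and of no sharp bound on their length.

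In one dimension the minimizer moves monotonically across the interval between the individual minimizers. In the plane it can leave that segment \cite{KS18}, and it can also oscillate, so a region containing the path says little about the distance traveled. {\bf Our aim is to determine which curves the minimizer can follow, and how long they can be given the information used in \cite{KS18}.} We answer the first question for smooth functions. We answer the second exactly for equal convexity parameters, and asymptotically for unequal ones.

\section{Notation and Preliminaries}
Vectors and Curves: We work in $\mathbb{R}^n$, $n\ge2$, with the Euclidean norm, and regard $\mathbb{R}^2$ as a subspace. An \emph{arc} is a continuous injective map of a compact interval into $\mathbb{R}^n$, considered up to increasing reparametrization. Statements about derivatives of Lipschitz maps hold almost everywhere.

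Convex Functions: We write $\mathcal{S}(\sigma)$ for the differentiable functions on $\mathbb{R}^n$ such that, for all $x$ and $y$,
\begin{equation}
f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac{\sigma}{2}\|y-x\|^2. \label{sc}
\end{equation}
Their gradients are continuous. A function is \emph{smooth} if its gradient is Lipschitz.

Interpolation: For Lipschitz maps $\gamma,G:[0,T]\to\mathbb{R}^n$, let
\[
D_{\gamma,G}(s,t)\triangleq\int_t^s (G(r)-G(t))^T\gamma'(r)\,dr.
\]
The following is a form of the interpolation theorems of \cite{THG,ALM}. We include the conjugation argument of \cite{THG}.

\begin{lemma}\label{interp}
Suppose that for some $\sigma,\mu>0$ and all $s,t$,
\begin{equation}
D_{\gamma,G}(s,t)\ge\tfrac{\sigma}{2}\|\gamma(s)-\gamma(t)\|^2+\mu(s-t)^2. \label{ic}
\end{equation}
Then there is a smooth $f\in\mathcal{S}(\sigma)$ with $\nabla f\circ\gamma=G$.
\end{lemma}

\begin{proof}
Let $H=G-\sigma\gamma$ and $k(t)=H(t)^T\gamma(t)-\int_0^tH^T\gamma'$. By \eqref{ic}, $D_{\gamma,H}(t,s)\ge\mu(s-t)^2$. Since $H$ is Lipschitz, there is $\epsilon>0$ with
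\begin{align*}
D_{\gamma,H}(t,s)&=k(s)-k(t)-\gamma(t)^T(H(s)-H(t))\\
&\ge\epsilon\|H(s)-H(t)\|^2.
\end{align*}
The function
\[
\psi(p)=\max_t\{k(t)+\gamma(t)^T(p-H(t))+\epsilon\|p-H(t)\|^2\}
\]
is strongly convex. At $p=H(s)$ the maximum is attained by $t=s$, so $\gamma(s)$ is a subgradient there. The conjugate $\psi^*$ is therefore convex and smooth, with $\nabla\psi^*(\gamma(s))=H(s)$. Take $f=\psi^*+\frac{\sigma}{2}\|\cdot\|^2$.
\end{proof}

\section{Problem Statement}
Let $f_i\in\mathcal{S}(\sigma_i)$, $\sigma_i>0$, have minimizer $x_i^*$ for $i=1,2$. We assume $f_i(x_i^*)=0$ and $d\triangleq\|x_2^*-x_1^*\|>0$. The \emph{path} of the pair is
\[
x(t)\triangleq\arg\min\Phi_t,\qquad \Phi_t\triangleq(1-t)f_1+tf_2,
\]
for $t\in[0,1]$. The point studied in \cite{KS18} is $x(1/2)$.

Put $g(t)\triangleq\nabla f_1(x(t))-\nabla f_2(x(t))$. Optimality gives
\begin{equation}
\nabla\Phi_s(x(t))=(t-s)g(t). \label{opt}
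\end{equation}
As $d>0$, the vector $g(t)$ is never zero and $x(\cdot)$ is injective. With $\sigma=\min\{\sigma_1,\sigma_2\}$, strong convexity of $\Phi_s$ gives
\begin{equation}
(t-s)g(t)^T(x(t)-x(s))\ge\sigma\|x(t)-x(s)\|^2. \label{mono}
\end{equation}
Taking $t=0$ shows that the path is bounded. Hence $g$ is bounded, $x$ is Lipschitz by \eqref{mono}, and $g$ is continuous.

\subsection{Problem 1}
Characterize the arcs that are the path of some pair of smooth strongly convex functions.

\subsection{Problem 2}
We impose the gradient constraint of \cite{KS18} at every weighted minimizer:
\[
\|\nabla f_i(x(t))\|\le L,\qquad t\in[0,1],\quad i=1,2.
\]
Given $d$, $\sigma_1$, $\sigma_2$ and $L$, find the supremum $\ell^*$ of the length $\ell=\int_0^1\|x'\|$.

Dividing $f_i$ by $\sigma_i$ only reparametrizes the path. Thus $\ell^*=\ell^*(d,R_1,R_2)$ with $R_i\triangleq L/\sigma_i$, and we may assume
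\begin{equation}
f_i\in\mathcal{S}(1),\qquad \|\nabla f_i(x(t))\|\le R_i. \label{class}
\end{equation}
Such pairs exist exactly when $R_1,R_2\ge d$. The substitution $f_i\mapsto a^2f_i(\cdot/a)$ shows that $\ell^*$ is homogeneous of degree one in $(d,R_1,R_2)$.

\subsection{A Preview of the Solution}
An arc is a path precisely when, at each of its points, the directions of the chords arriving from the past and leaving for the future, together with their limits, fit in an open half-space (Theorem~\ref{thm:shape}).

For $\sigma_1=\sigma_2=\sigma$ and $L\ge1.233\,\sigma d$, Theorem~\ref{thm:exact} gives
\begin{equation}
(\ell^*)^2=\min_{\alpha\ge0}\;2\Big(\frac{L^2}{\sigma^2}+\alpha^2d^2\Big)\log\frac{2\alpha+2}{2\alpha+1}. \label{preview}
\end{equation}
It also covers smaller $L$, where a second variable enters. For the example $d=8$, $\sigma=1$, $L=10$ of \cite{KS18}, we get $\ell^*\approx9.56$. For unequal parameters, Theorem~\ref{thm:asym} shows that $\ell^*$ grows like $\sqrt{\log(1/\sigma_2)}$ as $\sigma_2\to0$, although every path stays within distance $L/\sigma_1$ of $x_1^*$.

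\section{Problem 1: The Shape of the Path}
For an arc $\gamma$ and $s\ne t$, define the forward chord direction
\[
u(s,t)\triangleq\operatorname{sign}(t-s)\,\frac{\gamma(t)-\gamma(s)}{\|\gamma(t)-\gamma(s)\|}.
\]
Let $\mathcal{U}(t)$ be the compact set of all limits of sequences $u(s_j,t_j)$ with $t_j\to t$ and $s_j\ne t_j$ arbitrary. For a regular $C^1$ arc, it consists of the vectors $u(s,t)$ and the unit tangent at $t$.

\begin{lemma}\label{field}
Suppose that $0\notin\operatorname{conv}\mathcal{U}(t)$ for all $t$. Then $\gamma$ has finite length and its arc length parametrization is bi-Lipschitz. In that parametrization there is a Lipschitz map $\nu$ with $\nu(t)^Tu(s,t)\ge1$ for all $s\ne t$.
\end{lemma}

\begin{proof}
For each $t$, separation gives a vector $\nu_t$ with $\nu_t^Tu>1$ on $\mathcal{U}(t)$. By the definition of $\mathcal{U}(t)$, we have $\nu_t^Tu(s,t')>1$ for all $t'$ in an interval around $t$ and all $s\ne t'$. Summing over inscribed polygons, any subarc within this interval has length at most $\|\nu_t\|$ times its chord. Compactness and injectivity give the first claim. A Lipschitz partition of unity combines finitely many of the $\nu_t$ into $\nu$.
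\end{proof}

\begin{theorem}\label{thm:shape}
An arc is the path of a pair of smooth strongly convex functions if and only if $0\notin\operatorname{conv}\mathcal{U}(t)$ for all $t$.
\end{theorem}

\begin{proof}
Let $\gamma=x$ be the path of a pair with $\beta$-Lipschitz gradients. By \eqref{opt}, $|t-s|\|g(t)\|\le\beta\|x(t)-x(s)\|$. Then \eqref{mono} gives $g(t)^Tu(s,t)\ge\frac{\sigma}{\beta}\|g(t)\|$. Since $g$ is continuous and nonzero, $g(t)^Tu>0$ on $\mathcal{U}(t)$.

For the converse, parametrize $\gamma$ by arc length on $[0,T]$ and take $\nu$ from Lemma~\ref{field}. Then $\nu^T\gamma'\ge1$. Let $C\ge1$ bound $\|\nu\|$, the Lipschitz constant of $\nu$, and $|s-t|/\|\gamma(s)-\gamma(t)\|$. We use the classical device of exponential convexification (see \cite{Kan}). Put
\[
G=a\nu,\qquad a(t)=e^{Nt}-1,\qquad N=16C^3,
\]
and write $h=|s-t|$ and $b=1/(4C)$. Splitting $G(r)-G(t)$ as $(a(r)-a(t))\nu(r)+a(t)(\nu(r)-\nu(t))$ gives
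\[
D_{\gamma,G}(s,t)\ge\int_t^s(a(r)-a(t))\,dr-\tfrac{C}{2}e^{Nt}h^2.
\]
If $s>t$, the integral is at least $Ne^{Nt}h^2/2$. If $t-b\le s<t$, it is at least $Ce^{Nt}h^2$, because $1-e^{-Nr}\ge r/(2b)$ on $[0,b]$. In both cases $D_{\gamma,G}\ge Ch^2/2$. If $s<t-b$, then $a(t)\ge e^{Nt}/2$ and
\begin{align*}
D_{\gamma,G}(s,t)&=a(t)\nu(t)^T(\gamma(t)-\gamma(s))-\int_s^ta\,\nu^T\gamma'\\
&\ge e^{Nt}\Big(\frac{b}{2C}-\frac{C}{N}\Big)\ge\frac{1}{16C^2}.
\end{align*}
So \eqref{ic} holds for small $\sigma$ and $\mu$, and Lemma~\ref{interp} yields $f_1$ with $\nabla f_1(\gamma(t))=a(t)\nu(t)$. Reversing the arc yields $f_2$ with $\nabla f_2(\gamma(t))=-a(T-t)\nu(t)$. The point $\gamma(t)$ is then the minimizer for the weight $a(t)/(a(t)+a(T-t))$, which increases continuously from $0$ to $1$.
\end{proof}

For example, every Lipschitz graph over a segment is a path, and so is every circular arc short of a full circle. On the other hand, $u(0,t)\ne-u(1,t)$ keeps a path off the two rays that extend $[x_1^*,x_2^*]$, which is the one-point restriction noted in \cite{KS23}.

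\section{Problem 2: The Length of the Path}
We first bound the length from above. We then construct paths that approach the bounds. For $A,B>0$ define
\[
\Psi(A,B)\triangleq\min_{z>0}\,(zA+B)\frac{\log z}{z-1},
\]
where the fraction equals $1$ at $z=1$. The minimum exists because the expression diverges as $z\to0$ and as $z\to\infty$. Note that $\Psi(A,A)=2A$. For $\alpha\ge0$ and $0<\tau\le\frac12$ define
\begin{align*}
\lambda_{\alpha,\tau}(t)&\triangleq\alpha+\max\{t,\,1-t,\,1-\tau\},\\
I(\alpha,\tau)&\triangleq\int_0^1\!\frac{dt}{\lambda_{\alpha,\tau}}
=2\log\frac{\alpha+1}{\alpha+1-\tau}+\frac{1-2\tau}{\alpha+1-\tau},\\
U_R(\alpha,\tau)&\triangleq\Big(R^2+\frac{\alpha^2d^2}{4\tau(1-\tau)}\Big)I(\alpha,\tau).
\end{align*}
Integrals without limits are over $[0,1]$.

\begin{lemma}\label{upper}
Under \eqref{class},\\
(i) $\ell^2\le\Psi(R_1d-d^2/2,\;R_2d-d^2/2)$;\\
(ii) if $R_1=R_2=R$, then $\ell^2\le U_R(\alpha,\tau)$ for all $\alpha,\tau$.
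\end{lemma}

\begin{proof}
Let $\omega=g^Tx'$. By \eqref{mono}, $\|x'\|^2\le\omega$. For any positive continuous $\lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}
\ell^2\le\Big(\int\sqrt{\omega}\Big)^2\le\int\lambda\omega\,\int\frac1\lambda. \label{cs}
\end{equation}
By \eqref{opt},
\begin{equation}
\tfrac{d}{dt}\Phi_s(x(t))=(t-s)\,\omega(t). \label{der}
\end{equation}
In particular, $F_1\triangleq f_1(x_2^*)=\int t\omega$ and $F_2\triangleq f_2(x_1^*)=\int(1-t)\omega$. Put $v=x_2^*-x_1^*$, $p=\nabla f_1(x_2^*)$ and $q=-\nabla f_2(x_1^*)$. By \eqref{sc},
\begin{equation}
F_1\le p^Tv-\tfrac12d^2,\qquad F_2\le q^Tv-\tfrac12d^2. \label{F}
\end{equation}
Taking $\lambda=zt+1-t$ in \eqref{cs} proves (i).

For (ii), take $\lambda=\lambda_{\alpha,\tau}$ and let $V(s)=\min\Phi_s$. Then
\[
\lambda=\alpha+1-\tau+(\tau-t)_++(t-1+\tau)_+,
\]
where $(\cdot)_+$ is the positive part. By \eqref{der}, the last two terms integrate against $\omega$ to $\tau F_2-V(\tau)$ and $\tau F_1-V(1-\tau)$. Hence
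\[
\int\lambda\omega=(\alpha+1)(F_1+F_2)-V(\tau)-V(1-\tau).
\]
Let $c_1=x_2^*-p$, $c_2=x_1^*+q$ and $W=\|c_2-c_1\|$. Completing the square in \eqref{sc} gives, for all $y$,
\begin{equation}
\begin{aligned}
f_1(y)&\ge F_1-\tfrac12\|p\|^2+\tfrac12\|y-c_1\|^2,\\
f_2(y)&\ge F_2-\tfrac12\|q\|^2+\tfrac12\|y-c_2\|^2.
\end{aligned}\label{minor}
\end{equation}
Minimizing the weighted sum of the right sides, and using $\|p\|,\|q\|\le R$, we obtain
\[
V(s)\ge(1-s)F_1+sF_2-\tfrac12R^2+\tfrac12s(1-s)W^2.
\]
Since $c_2-c_1=p+q-v$, \eqref{F} gives $F_1+F_2\le Wd$. Therefore
\[
\int\lambda\omega\le R^2+\alpha Wd-\tau(1-\tau)W^2\le R^2+\frac{\alpha^2d^2}{4\tau(1-\tau)},
\]
and (ii) follows from \eqref{cs}.
\end{proof}

To approach these bounds we need paths whose speed is $\sqrt\omega$ for a prescribed $\omega$. We start from a convex planar curve that has the right $\omega$ but may be too slow.

A \emph{profile} consists of a number $W>0$ and a nonnegative $E\in C^2[0,1]$ such that $\delta\triangleq\sqrt{2E}$ is convex and $\omega\triangleq W^2-E''$ is positive on $[0,1]$. With it we associate $c_1=(0,0)$, $c_2=(W,0)$, and
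\begin{align*}
y(t)&=(y_1,y_2)\triangleq\Big(Wt-\frac{E'}{W},\ \sqrt{2E-\frac{E'^2}{W^2}}\Big),\\
\nu(t)&\triangleq y(t)-(Wt,0).
\end{align*}

\begin{lemma}\label{skeleton}
The curve $y$ of a profile is well defined and bi-Lipschitz. It satisfies $y_1'=\omega/W$, $\|y'\|^2\le\omega$, $\nu^Ty'=0$,
\begin{equation}
\nu(t)^T(y(s)-y(t))\ge0\quad\text{for all } s,t, \label{normal}
\end{equation}
and
\begin{equation}
\tfrac{d}{dt}\|y-c_1\|^2=2t\omega,\quad \tfrac{d}{dt}\|y-c_2\|^2=2(t-1)\omega. \label{radii}
\end{equation}
\end{lemma}

\begin{proof}
The zero set of $\delta$ is empty, a point, or an interval. Away from its endpoints, $\delta$ is $C^2$ and $\delta'^2\le\delta'^2+\delta\delta''=E''$. Thus $S\triangleq\sqrt{W^2-\delta'^2}\ge\sqrt\omega$. So $y$ is well defined and continuous, and away from those endpoints
\[
\nu=\frac{\delta}{W}(-\delta',S),\qquad y'=\frac{\omega}{W}\Big(1,\frac{\delta'}{S}\Big).
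\]
This gives $\nu^Ty'=0$, $\|y'\|^2=\omega^2/S^2\le\omega$, and the bi-Lipschitz property. The slope $\delta'/S$ is nondecreasing, so $y$ runs along the graph of a convex function. The vector $\nu$ is an upward normal to this graph or is zero, which proves \eqref{normal}. Finally, \eqref{radii} follows from $y-c_1=\nu+(Wt,0)$ and $y-c_2=\nu+(W(t-1),0)$.
\end{proof}

For a profile, set
\begin{gather*}
d_E\triangleq\|y(1)-y(0)\|,\\
\rho_1\triangleq\|y(1)-c_1\|,\qquad \rho_2\triangleq\|y(0)-c_2\|.
\end{gather*}
The next lemma supplies the missing speed by small, rapid oscillations, in the spirit of Nash's corrugations \cite{Nash}. The oscillations are rotations about $c_1$ or $c_2$, because these preserve both the function values and the gradient norms.

\begin{lemma}\label{zigzag}
For any profile and any $R_1>\rho_1$, $R_2>\rho_2$,
\[
\ell^*(d_E,R_1,R_2)\ge\int\sqrt\omega.
\]
\end{lemma}

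\begin{proof}
\emph{Step 1: gradients along $y$.} Let $t_0=\rho_1/(\rho_1+\rho_2)$. For small $b>0$, put $J_-=[0,t_0-b]$ and $J_+=[t_0+b,1]$. Take a Lipschitz $\chi:[0,1]\to[0,1]$ equal to $1$ on $J_-$ and $0$ on $J_+$. Define the Lipschitz maps
\[
g=\chi\,\frac{c_2-y}{1-t}+(1-\chi)\,\frac{y-c_1}{t},
\]
$G_1=tg$ and $G_2=(t-1)g$. Then $g^Ty'=\omega$ and
\[
G_1=y-c_1-\frac{\chi}{1-t}\,\nu,\qquad G_2=y-c_2-\frac{1-\chi}{t}\,\nu.
\]
From $\nu^Ty'=0$ and \eqref{normal} we get
\begin{equation}
D_{y,G_i}(s,t)\ge\tfrac12\|y(s)-y(t)\|^2. \label{base}
\end{equation}
By \eqref{radii}, $\|y-c_i\|\le\rho_i$. On $J_-$ this gives $\|G_2\|\le\rho_2$ and $\|G_1\|\le\rho_2t_0/(1-t_0)=\rho_1$, and the same bounds hold on $J_+$. In between, $\|g\|\le\rho_1+\rho_2+O(b)$, so $\|G_i\|\le\rho_i+O(b)$. For small $b$ we can thus fix $\epsilon>0$ with $(1+\epsilon)\|G_i\|\le R_i$.

\emph{Step 2: oscillation.} Let $\eta$ be a real Lipschitz function vanishing at $0$, at $1$, and on $J_0=[t_0-2b,t_0+2b]$. Obtain $\tilde y(t)$ by rotating $y(t)$ through the angle $\eta(t)$, about $c_2$ if $t\le t_0$ and about $c_1$ otherwise. Obtain $\tilde g,\tilde G_1,\tilde G_2$ by rotating the vectors $g,G_1,G_2$ through the same angle. On $J_-$ we have $(t-1)\tilde g=\tilde y-c_2$ and $\|\tilde y-c_2\|=\|y-c_2\|$, so \eqref{radii} gives $\tilde g^T\tilde y'=\omega$. This identity holds on $J_+$ by symmetry, and hence on $[0,1]$.

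On $J_-$ the new speed is $\|y'+\eta'(y-c_2)^\perp\|$, where $\perp$ is a quarter turn and $\|y-c_2\|$ is bounded away from zero. Since $\|y'\|^2\le\omega$, this speed equals $\sqrt\omega$ for two values $\eta'=m_\pm(t)$, which are bounded and satisfy $m_-\le0\le m_+$. The same is true on $J_+$. Divide $[0,1]\setminus J_0$ into short intervals. On each, use first $m_+$ and then $m_-$, switching at a time that returns $\eta$ to zero. Then $\|\tilde y'\|\le\sqrt\omega$, with equality outside $J_0$. Refining the division makes $\max|\eta|$ as small as we wish.

\emph{Step 3: interpolation.} Write $\tilde D_i=D_{\tilde y,\tilde G_i}(s,t)$, $h=|s-t|$ and $Q=\frac12\|\tilde y(s)-\tilde y(t)\|^2$. We claim that for a fine enough division there is $\mu>0$ with
\begin{equation}
(1+\epsilon)\tilde D_i\ge Q+\mu h^2\quad\text{for all } s,t \text{ and } i=1,2. \label{claim}
\end{equation}
Let $s,t\in J_-$. Then $\tilde G_2=\tilde y-c_2$, so $\tilde D_2=Q$. Also
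\[
(1-t)\tilde D_1+t\tilde D_2=\int_t^s(r-t)\,\omega(r)\,dr.
\]
As $\|\tilde y'\|\le\sqrt\omega$, it follows that
\[
(1-t)(\tilde D_1-Q)\ge-\tfrac12h^2(\max\omega-\min\omega),
\]
with the extrema taken between $s$ and $t$. Moreover, by \eqref{radii}, $\|\tilde y-c_2\|$ decreases on $J_-$ at a rate bounded away from zero. So $Q/h^2$ has a positive lower bound independent of $\eta$. Since $1-t\ge1-t_0$ and $\omega$ is uniformly continuous, \eqref{claim} holds on $J_-$ for $h\le h_0$, where $h_0\in(0,b]$ is independent of $\eta$. The interval $J_+$ is symmetric.

Any other pair with $h\le h_0$ lies in $J_0$. Nothing was changed there, so \eqref{claim} follows from \eqref{base} and the bi-Lipschitz property of $y$.

For $h\ge h_0$, the same two facts show that $(1+\epsilon)\tilde D_i-Q$ has a positive lower bound when $\eta=0$. Now
\[
\tilde D_i=\int_t^s\tilde G_i^T\tilde y'-\tilde G_i(t)^T(\tilde y(s)-\tilde y(t)),
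\]
and the integral does not depend on $\eta$. So $\tilde D_i$ and $Q$ converge uniformly to their values at $\eta=0$ as $\max|\eta|\to0$. This proves \eqref{claim}.

Lemma~\ref{interp} now gives $f_i\in\mathcal{S}(1)$ with $\nabla f_i\circ\tilde y=(1+\epsilon)\tilde G_i$. Since $(1-t)\tilde G_1+t\tilde G_2=0$, the path of this pair is $\tilde y$. It satisfies \eqref{class}, joins $y(0)$ to $y(1)$, and has length at least $\int\sqrt\omega-O(b)$. Let $b\to0$.
\end{proof}

To recognize profiles, note that $\delta^3\delta''=2EE''-E'^2$ wherever $E>0$. A continuous nonnegative function that is convex on each interval where it is positive is convex. So $\delta$ is convex provided that
\begin{equation}
E'^2\le2EE''. \label{test}
\end{equation}
This holds if, for some $t_*$, we have $E(t_*)\ge0$, $E'(t_*)=0$, and $E''$ is nonnegative and does not decrease as $t$ moves away from $t_*$. Indeed, in that case
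\[
E'(t)^2=\int_{t_*}^t2E'E''\le2E''(t)\,(E(t)-E(t_*)).
\]

\begin{theorem}\label{thm:exact}
Let $n\ge2$, $\sigma_1=\sigma_2=\sigma$ and $R=L/\sigma>d$. Then
\[
(\ell^*)^2=\min_{\alpha\ge0,\ 0<\tau\le1/2}U_R(\alpha,\tau),
\]
and no pair of functions attains $\ell^*$. If
\[
R/d\ge\rho_c\triangleq\sqrt{(\tfrac32+\sqrt2)\log2-\tfrac12}=1.2328\ldots,
\]
the minimum is attained at $\tau=\frac12$, which gives \eqref{preview}.
\end{theorem}

\begin{proof}
By homogeneity take $d=1$. Lemma~\ref{upper}(ii) is the upper bound. For $\alpha>0$ and $\lambda=\lambda_{\alpha,\tau}$, set
\[
W=\frac{\alpha}{2\tau(1-\tau)},\qquad\omega=\frac{k^2}{\lambda^2},
\]
with $k>0$ chosen so that $\int\omega=W$. Direct integration gives $\int\omega=(1-\frac{2\tau^2}{\alpha+1})\max\omega$, and hence
\begin{equation}
\frac{\max\omega}{W^2}=\frac{2\tau(1-\tau)(\alpha+1)}{\alpha(\alpha+1-2\tau^2)}. \label{ratio}
\end{equation}
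We restrict $(\alpha,\tau)$ to the connected curve $\mathcal{P}$ formed by the two branches
\begin{align*}
&\text{(a)}\quad 0<\tau\le\tfrac12,\quad \alpha(\alpha+1-2\tau)=2\tau(1-\tau);\\
&\text{(b)}\quad \tau=\tfrac12,\quad \alpha\ge1/\sqrt2.
\end{align*}
The ratio \eqref{ratio} equals $1$ on (a) and is at most $1$ on (b).

Define $E$ by $E''=W^2-\omega$ and $E(\frac12)=E'(\frac12)=0$. The criterion following \eqref{test} shows that this is a profile. On both branches $E$ vanishes on $[\tau,1-\tau]$. By symmetry, $y_2(0)=y_2(1)$ and $\rho_1=\rho_2$; call the latter value $\rho$. Thus $d_E=\int\omega/W=1$. Since $y(\tau)=(W\tau,0)$, \eqref{radii} gives
\begin{equation}
\rho^2=(1-\tau)^2W^2+2\int_0^\tau(1-t)\,\omega. \label{rho}
\end{equation}
Consequently
\begin{align*}
\int\lambda\omega&=\alpha W+2\int_0^\tau(1-t)\,\omega+(1-\tau)(1-2\tau)W^2\\
&=\rho^2+\alpha W-\tau(1-\tau)W^2=\rho^2+\frac{\alpha^2}{4\tau(1-\tau)}.
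\end{align*}
Our choice of $\omega$ gives $(\int\sqrt\omega)^2=\int\lambda\omega\int\lambda^{-1}=U_\rho(\alpha,\tau)$. By Lemma~\ref{zigzag},
\begin{equation}
\ell^*(1,R',R')^2\ge U_\rho(\alpha,\tau)\quad\text{for all } R'>\rho. \label{low}
\end{equation}

The number $\rho$ varies continuously along $\mathcal{P}$. As $\tau\to0$ on (a), $W=1/(\alpha+1-2\tau)\to1$, so $\rho\to1$ by \eqref{rho}. On (b), $\rho\ge W/2=\alpha$. Hence $\rho$ takes every value in $(1,\infty)$. For $\rho<R$ we have $U_\rho\ge(\rho/R)^2U_R$. Letting $\rho\uparrow R$ in \eqref{low}, with $R'=R$, proves $(\ell^*)^2=\inf U_R$.

Now take $(\alpha,\tau)\in\mathcal{P}$ with $\rho=R$. By \eqref{low} and the upper bound, $U_R(\alpha,\tau)\le(R'/R)^2\inf U_R$ for all $R'>R$. So this point is a minimizer. At the junction of (a) and (b), $W=\sqrt2$, $k=1+1/\sqrt2$ and $I=\log2$, so $\rho^2=k^2I-\frac12=\rho_c^2$. Every $R\ge\rho_c$ is therefore reached on (b).

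Finally, suppose that a pair attains $\ell^*$. Then equality holds throughout the proof of Lemma~\ref{upper}(ii), for some $\alpha>0$. This forces $\|p\|=R$ and equality in \eqref{F}. The first minorant in \eqref{minor} then touches the differentiable function $f_1$ at $x_1^*$, so its gradient vanishes there. This means $p=v$, contradicting $R>d$.
\end{proof}

In the remaining case $R=d$, Lemma~\ref{upper}(i) gives $\ell^*=d$. For unequal parameters, that bound is sharp in two limits.

\begin{theorem}\label{thm:asym}
Let $n\ge2$.\\
(i) For fixed $d$, $\sigma_1$ and $\sigma_2$,
\[
\lim_{L\to\infty}\frac{(\ell^*)^2}{Ld}=\Psi\Big(\frac1{\sigma_1},\frac1{\sigma_2}\Big).
\]
(ii) For fixed $d$, $\sigma_1$ and $L>\sigma_1d$,
\[
\lim_{\sigma_2\to0}\frac{(\ell^*)^2}{\log(1/\sigma_2)}=\frac{Ld}{\sigma_1}-\frac{d^2}{2}.
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from Lemma~\ref{upper}(i). For (ii), use $z=R_2\log R_2$ in the definition of $\Psi$.

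\emph{Lower bound in (i).} Put $A=1/\sigma_1$ and $B=1/\sigma_2$. Let $z$ attain $\Psi(A,B)$, and set
\[
\lambda=zt+1-t,\qquad \omega=\frac{zA+B}{\lambda^2\int\lambda^{-1}}.
\]
Then $(\int\sqrt\omega)^2=\Psi(A,B)$ and $\int\lambda\omega=zA+B$. Stationarity of $(zA+B)\int\lambda^{-1}$ in $z$ gives $\int t\omega=A$, and so $\int(1-t)\omega=B$.

Let $M=\max\omega$ and $W^2\ge2M$. Define $E$ by $E''=W^2-\omega$, $E(t_*)=2M$ and $E'(t_*)=0$. We choose $t_*$ so that $\int E'\omega=0$. This is possible because the integral is positive for $t_*=0$ and negative for $t_*=1$. With $h=|t-t_*|\le1$, we have $|E'|\le W^2h$ and $2E\ge4M+(W^2-M)h^2$. Hence
\[
2EE''-E'^2\ge4M(W^2-M)-2MW^2h^2\ge0,
\]
and we have a profile.

Since $(y_2^2)'=2E'\omega/W^2$, we get $y_2(0)=y_2(1)$ and $y_2^2\le6M$. Thus $d_E=y_1(1)-y_1(0)=(A+B)/W$. By \eqref{radii}, $y_1(1)^2-y_1(0)^2=2A$, so $y_1(1)=A/d_E+d_E/2$. Therefore $\rho_1d_E\to A$ as $W\to\infty$, and likewise $\rho_2d_E\to B$.

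Fix $\theta\in(0,1)$. For large $L$, choose $W$ so that $a\triangleq d/d_E$ equals $\sqrt{\theta Ld}$. Then $a\rho_i/R_i\to\theta$. Lemma~\ref{zigzag} and homogeneity give $(\ell^*)^2\ge\theta Ld\,\Psi(A,B)$ for large $L$. Let $\theta\to1$.

\emph{Lower bound in (ii).} Fix $\rho\in(d,R_1)$ and put $A=\rho d-d^2/2$. Set
\[
\omega=\frac{k^2}{(t+1/R_2)^2},\qquad W=kR_2,
\]
with $k>0$ chosen so that $\int t\omega=A$. As $R_2\to\infty$, we have $k^2\sim A/\log R_2$ and $(\int\sqrt\omega)^2\sim A\log R_2$. Define $E$ by $E''=W^2-\omega$, $E(0)=(\rho-d)^2/2$ and $E'(0)=0$. This is a profile by the criterion following \eqref{test}, with $t_*=0$.

Here $y(0)=(0,\rho-d)$, so $\rho_2=o(R_2)$, and \eqref{radii} gives $\rho_1^2=(\rho-d)^2+2A=\rho^2$. Also $y_1(1)=\int\omega/W\le k\to0$. Thus $y(1)\to(0,\rho)$ and $d_E\to d$. Apply Lemma~\ref{zigzag} and rescale by $d/d_E\to1$. This gives $\liminf(\ell^*)^2/\log R_2\ge A$. Let $\rho\uparrow R_1$.
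\end{proof}

Part (ii) gives the exact worst-case rate at which the infinite lengths of \cite{Tor,BP} are approached as strong convexity is lost. Lemma~\ref{upper} uses the gradient bound only at $x_1^*$ and $x_2^*$, and Lemma~\ref{zigzag} produces smooth functions. Theorems~\ref{thm:exact} and~\ref{thm:asym} therefore remain true if the bound is imposed only at those two points, or if the functions are required to be smooth.

\section{Conclusions}
We characterized the curves traced by the minimizer of a weighted sum of two smooth strongly convex functions. Under a gradient bound, we found the exact supremum of their length for equal convexity parameters. It depends only on $d$ and $L/\sigma$, and two dimensions suffice to approach it.

For unequal parameters we proved an upper bound and showed that it is sharp in two limits, but we did not find the exact value. It also remains open to find the longest path under a prescribed Lipschitz constant for the gradients, and to describe the surfaces swept out by the weighted minimizers of three or more functions.

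\begin{thebibliography}{99}
\bibitem{BDK} E. Bergou, Y. Diouane, and V. Kungurtsev, ``Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure,'' arXiv:2004.02979, 2020.
\bibitem{BDGK} M. Bolten, O. T. Doganay, H. Gottschalk, and K. Klamroth, ``Tracing locally Pareto optimal points by numerical integration,'' arXiv:2004.10820, 2020.
\bibitem{KS18} K. Kuwaranancharoen and S. Sundaram, ``On the location of the minimizer of the sum of two strongly convex functions,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp. 1769--1774.
\bibitem{KS23} K. Kuwaranancharoen and S. Sundaram, ``The minimizer of the sum of two strongly convex functions,'' arXiv:2305.13134, 2023.
\bibitem{ZGH} M. Zamani, F. Glineur, and J. M. Hendrickx, ``On the set of possible minimizers of a sum of convex functions,'' arXiv:2403.05467, 2024.
\bibitem{HHIKT} N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, ``Topology of Pareto sets of strongly convex problems,'' arXiv:1904.03615, 2019.
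\bibitem{TABH} C. Toure, A. Auger, D. Brockhoff, and N. Hansen, ``On bi-objective convex-quadratic problems,'' arXiv:1812.00289, 2018.
\bibitem{Tor} D. Torralba, ``Convergence \'epigraphique et changements d'\'echelle en analyse variationnelle et optimisation,'' Ph.D. thesis, Universit\'e Montpellier II, 1996.
\bibitem{BP} J. Bolte and E. Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' \emph{Mathematical Programming}, vol. 195, 2022.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Mathematical Programming}, vol. 161, pp. 307--345, 2017.
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{Journal of Functional Analysis}, vol. 274, 2018.
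\bibitem{Kan} Y. Kannai, ``Concavifiability and constructions of concave utility functions,'' \emph{Journal of Mathematical Economics}, vol. 4, 1977.
\bibitem{Nash} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Annals of Mathematics}, vol. 60, pp. 383--396, 1954.
\end{thebibliography}

\end{document}
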